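# A sharp step threshold for operator splitting diffusion samplers with learned scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Gu bound the total variation error of a Strang splitting diffusion sampler by $\tilde O(d/T^2+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jac})$, where $d$ is the dimension and $T$ is the number of uniform steps. We show that no bound in terms of the accuracy and smoothness of the learned score can lower the power of $d$ in the first term. For standard Gaussian data, a smooth variance-preserving schedule $\beta$, and Lipschitz learned scores with $\varepsilon_{\rm score}^2+\varepsilon_{\rm Jac}\le\varepsilon$, the worst-case error drops from $1-o(1)$ to $o(1)$ at
$$T=\frac{\max\beta}{4}\sqrt{\frac{d}{\log(1/\varepsilon)}},$$
provided $\log d\ll\log(1/\varepsilon)\ll\sqrt d$. The learned score that causes the failure is the score of a strongly log-concave density and has dimension-free derivatives of every order. Higher-order compositions of Strang steps also fail below a constant multiple of this value. Finally, we show that the obstruction comes from splitting. For sufficiently regular data, including the Gaussian above, changing the argument of one score evaluation improves $d/T^2$ to $\sqrt d/T^2$, up to a logarithm, and preserves the other two terms.

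## I. Introduction

Diffusion models generate data by reversing a noising process with a learned approximation of its score [2], [3]. Fast samplers integrate the probability flow ordinary differential equation (PF-ODE) with a method of order two or more [4]. Their cost is the number of score evaluations, and one wants to know how this number grows with the dimension $d$.

Guarantees in total variation (TV) distance for deterministic samplers commonly involve a mean square score error $\varepsilon_{\rm score}$ and a mean Jacobian error $\varepsilon_{\rm Jac}$. For general data and fixed accuracy, Li et al. prove that $\tilde O(d)$ steps suffice at first order [5], and that $\tilde O(d^{1+2/K})$ steps suffice at order $K$, with a better dependence on the accuracy [6]. Huang et al. [7] obtain $d^{1+1/K}$ for Runge–Kutta methods when the learned score has two bounded derivatives.

The work closest to ours is that of Liu, Liu and Gu [1]. They advance the linear part and the score part of the PF-ODE in turn, and propose such splitting samplers of every order. Under regularity assumptions, they bound the TV error of their second-order Strang sampler by
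$$C\Big(\frac{d(1+2\sqrt{\log T})}{T^2}+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jac}\Big).\tag{1}$$
This corresponds to about $\sqrt d$ steps. With the exact score of a standard Gaussian, the same sampler needs only $O(d^{1/4})$ steps, and its order-$K$ version needs $O(d^{1/(2K)})$. One might therefore expect a finer analysis, or a higher order, to improve (1).

Existing lower bounds do not decide this. Jiao et al. [8] treat a first-order stochastic sampler. Xun and Price [9] prove that every algorithm needs $\tilde\Omega(\sqrt d)$ queries on general data; see [10], [11] for later developments. The instances in [9] are mixtures whose scores are only $O(d)$-Lipschitz, so they do not constrain a bound whose constant depends on the Lipschitz constant.

In this paper we show that the expected improvement is false. Each half of the split equation changes the radius of a typical point by a relative amount of order $1/T$. The two changes cancel over a full step, but the score is evaluated in between. The Gaussian is concentrated on a shell of relative width $d^{-1/2}$, so for $T\ll\sqrt d$ these evaluations fall where $\varepsilon_{\rm score}$ and $\varepsilon_{\rm Jac}$ give almost no information.

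Our main result locates the resulting threshold for standard Gaussian data, uniform steps and a fixed smooth schedule $\beta$. If $\varepsilon_{\rm score}^2+\varepsilon_{\rm Jac}\le\varepsilon$, the threshold is
$$T=\rho\,\frac{\max\beta}{2}\sqrt{\frac{d}{\log(1/\varepsilon)}},$$
where $\rho$ is read off from the coefficients of the scheme. In the range $\log d\ll\log(1/\varepsilon)\ll d^{1-1/K}$, we prove this with the exact constant for the sampler analysed in [1] and for standard schemes of orders $K=3,4$ (Corollary 2). A lower bound of the same form holds for every composition of Strang steps with an inner solver of order at least three. It follows that the power of $d$ in the first term of (1) is optimal (Corollary 1). We then change the argument of one evaluation in the Strang sampler. For data satisfying Assumption 2, the modified sampler obeys (1) with $\sqrt d$ in place of $d$ in the first term (Corollary 3). On the same data and at the same cost per step, splitting thus raises the worst-case step count from about $d^{1/4}$ to about $d^{1/2}$.

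The second-order lower bound is the delicate one. The only misplaced evaluation has quadrature weight zero, so it enters each step at order $T^{-2}$. We need a perturbation with small values, large divergence and bounded derivatives. We build it from random eigenfunctions of the Laplacian on blocks of $T^2$ coordinates.

Several ingredients have precedents. Altering a score on a set of small probability is used in [9] and, for Langevin dynamics, in [12]. The difficulty of controlling a learned score at intermediate stages is also recognised: [6] assumes accuracy at those stages, and [13] designs stages that have the correct marginals. Oscillatory product examples are used for Langevin integrators in [14], and random trigonometric perturbations of a Gaussian are used for statistical lower bounds in [15]. Our supremum estimate is the Kahane–Salem–Zygmund argument [16].

The analysis in [1] also places conditions on the numerical density and uses a bound on its ratio to the exact density. Our hypotheses concern only the data and the learned score, and optimality is meant in this sense. Our examples have $T\le\sqrt d$, so they do not contradict (1).

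## II. Diffusion Models and Learned Scores

We consider the variance-preserving process
$$\mathrm dx_t=-\omega(t)x_t\,\mathrm dt+\sqrt{2\omega(t)}\,\mathrm dW_t,\qquad t\in[0,1].$$
Here $\omega=\beta/2$ is a fixed positive $C^\infty$ function on a neighbourhood of $[0,1]$. We put $\bar\omega=\max_{[0,1]}\omega$ and $m(t,t')=\exp\int_t^{t'}\omega$. Let $q_t$ be the density of $x_t$ and $s(x,t)=\nabla\log q_t(x)$. The PF-ODE
$$x'(t)=-\omega(t)x(t)-\omega(t)s(x(t),t)\tag{2}$$
has the same marginals [3]. If the data law is $\gamma_d=\mathcal N(0,I_d)$, then $q_t=\gamma_d$ and $s(x,t)=-x$ for all $t$.

We write $J$ for the spatial Jacobian and $F_\#q$ for the image of $q$ under $F$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The operator norm of a multilinear form is its supremum over unit vectors. The power series of the logarithm gives
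$$|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_F^2\qquad\text{if }\|A\|_{\rm op}\le\tfrac12.\tag{3}$$

**Assumption 1.** The learned score $s_\theta(\cdot,t)$ is $C^1$, and $\|s_\theta(0,t)\|\le L\sqrt d$ and $\|Js_\theta(x,t)\|_{\rm op}\le L$ for all $x,t$. Here $L\ge2$ is fixed.

Let $w=s_\theta-s$. As in [1], we set
$$\varepsilon_{\rm score}^2=\sup_t\mathbb E_{q_t}\|w(\cdot,t)\|^2,\qquad \varepsilon_{\rm Jac}=\sup_t\mathbb E_{q_t}\|Jw(\cdot,t)\|_{\rm op}.$$
For $0<\varepsilon<1$, we call $s_\theta$ *$\varepsilon$-accurate* if $\varepsilon_{\rm score}^2+\varepsilon_{\rm Jac}\le\varepsilon$, and we define
$$T_\varepsilon=\bar\omega\sqrt{d/\log(1/\varepsilon)}.$$

The positive constants $c,C,T_0$ and those in $O(\cdot)$ may depend on the schedule, the scheme, $L$, and the parameters $\kappa,\delta$ introduced below. They never depend on $d$, $T$ or $\varepsilon$. We assume $T\ge T_0$ throughout, with $T_0$ sufficiently large.

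## III. Formulation of Samplers

Let $h=1/T$ and $t_n=nh$. Every sampler starts from $\tilde x_T\sim q_1$, and $\tilde q$ denotes the law of its output $\tilde x_0$.

### A. Splitting samplers

We recall the family proposed in [1]. Fix real coefficients $a_1,\dots,a_{Q+1}$ and $b_1,\dots,b_Q$, each list summing to one. Denote their partial sums by $A_i$ and $B_i$, with $A_0=B_0=0$. Fix also an explicit Runge–Kutta method of order $K\ge2$, with matrix $(\alpha_{jl})$, weights $\xi_j$ and nodes $c_j=\sum_l\alpha_{jl}$.

One step alternates linear and nonlinear substeps, starting from $y=\tilde x_n$. The $i$th linear substep multiplies $y$ by $m(t_n-A_ih,\,t_n-A_{i-1}h)$. The $i$th nonlinear substep uses the times $\tau_{ij}=t_n-(B_{i-1}+c_jb_i)h$ and computes
$$y_{ij}=y+b_ih\sum_{l<j}\alpha_{jl}\,\omega(\tau_{il})s_\theta(y_{il},\tau_{il}),\qquad y\leftarrow y+b_ih\sum_j\xi_j\,\omega(\tau_{ij})s_\theta(y_{ij},\tau_{ij}).\tag{4}$$
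A time $\tau_{ij}$ may leave $[0,1]$ by $O(h)$. We use such schemes only for the data law $\gamma_d$, and all conditions on $s_\theta$ then include these times.

The sampler analysed in [1] combines Strang splitting with the explicit midpoint method:
$$\begin{aligned}
\tilde x_n^*&=m(t_{n-1/2},t_n)\,\tilde x_n,\\
p&=\tilde x_n^*+\tfrac h2\,\omega(t_n)\,s_\theta(\tilde x_n^*,t_n),\\
\tilde x_{n-1}&=m(t_{n-1},t_{n-1/2})\big(\tilde x_n^*+h\,\omega(t_{n-1/2})\,s_\theta(p,t_{n-1/2})\big).
\end{aligned}\tag{5}$$
We call it the *Strang–midpoint sampler*. The *modified sampler* replaces the second line by
$$p=\tilde x_n^*+\tfrac h2\,\omega(t_n)\,s_\theta(\tilde x_n,t_n).\tag{6}$$
This is no longer a splitting method. It is an exponential midpoint method, similar to those in [4], and we use it for comparison.

### B. Offsets of the stages

The *offset* of a stage measures how far the linear flow has run ahead of the nonlinear flow:
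$$o_{ij}=A_i-B_{i-1}-c_jb_i.$$
Let $\mu$ be the signed measure obtained by placing mass $b_i\xi_j$ at $o_{ij}$ for each stage. It has total mass one. We define
$$\rho=\max_{i,j}|o_{ij}|,\qquad \rho_*=\max\{|o|:\mu(\{o\})\ne0\}.$$
Since a method of order at least two has two distinct nodes, $\rho>0$. For (5), the offsets are $1/2$ and $0$, with weights $0$ and $1$. Thus $\rho=1/2$ and $\rho_*=0$.

**Lemma 1.** *Let the data law be $\gamma_d$.*

*(a) With the exact score, one step is multiplication by a number $\lambda_n=1+O(h^{K+1})$.*

*(b) Suppose that $s_\theta(y_{ij},\tau_{ij})=-(1-h\eta_{ij})y_{ij}$ for scalars $|\eta_{ij}|\le1$. Then*
$$y_{ij}=e^{h\omega(t_n)o_{ij}+O(h^2)}\tilde x_n,\qquad \tilde x_{n-1}=\exp\Big(h^2\omega(t_n)\sum_{i,j}b_i\xi_j\eta_{ij}+O(h^3)\Big)\tilde x_n.$$

*Proof.* (a) The linear substeps have product $m(t_{n-1},t_n)$. The nonlinear substeps solve $y'=\omega y$ with local error $O(h^{K+1})$, and their exact counterparts have product $m(t_{n-1},t_n)^{-1}$.

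(b) Up to $O(h^2)$, the $i$th linear and nonlinear substeps multiply by $1+ha_i\omega(t_n)$ and $1-hb_i\omega(t_n)$. To the same accuracy, $y_{ij}$ is $1-hb_ic_j\omega(t_n)$ times the input of its substep. This proves the first formula. The numbers $\eta_{ij}$ change the stage factors within a substep by $O(h^2)$. They therefore change the multiplier of the $i$th nonlinear substep by $h^2\omega(t_n)b_i\sum_j\xi_j\eta_{ij}+O(h^3)$. The second formula follows from (a). ∎

A scheme is a *composition of Strang steps* if $A_i=B_{i-1}+b_i/2$ for $i\le Q$. Such compositions give splittings of arbitrarily high order [18], [19].

**Lemma 2.** *Let $K\ge3$. If all $b_i\ge0$, or if the scheme is a composition of Strang steps, then $\rho_*>0$.*

*Proof.* The order conditions give $\sum_j\xi_jc_j^k=1/(k+1)$ for $k=0,1,2$. Hence
$$\int o^2\,\mathrm d\mu=\sum_ib_i\big[(A_i-B_{i-1}-b_i/2)^2+b_i^2/12\big],$$
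which is positive in the first case. In the second case $o_{ij}=b_i(\frac12-c_j)$, so for $k\ge1$,
$$\int o^{2k}\,\mathrm d\mu=\Big(\sum_ib_i\,b_i^{2k}\Big)\Big(\sum_j\xi_j(\tfrac12-c_j)^{2k}\Big).$$
Each factor is a linear combination of $k$th powers of distinct positive numbers. Neither combination is trivial: the coefficients of the first sum to one, and the second equals $1/12$ at $k=1$. Both factors are therefore nonzero for large $k$. ∎

## IV. Error Analysis Below the Threshold

### A. Setting

In this section the data law is $\gamma_d$ with $d\ge2$, and $\kappa\in(0,1)$ is fixed. We write $\varepsilon=d^{-M}$, where $M\ge1$ may depend on $d$.

We call a learned score *$\delta$-smooth* if
$$s_\theta(x,t)=-x+\zeta(t)\nabla U(x),\qquad \sup_x\|\nabla^kU(x)\|_{\rm op}\le C_k\delta\quad\text{for all }k\ge2,$$
where $U\in C^\infty$ is constant near the origin. The smooth function $\zeta$, with values in $[0,1]$, and the constants $C_k$ depend only on the schedule, the scheme and $\kappa$. We fix any sufficiently small $\delta>0$. Then $s_\theta(\cdot,t)$ is the score of a strongly log-concave density and satisfies Assumption 1 with $L=2$.

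We will always have $T_0\le T\le CT_\varepsilon$. This implies
$$dh^2\ge c\log(1/\varepsilon)=cM\log d,\qquad d\ge cT_0^2.\tag{7}$$
In particular, $dh^2$ can be made as large as we wish by increasing $T_0$.

We measure radii by $r(x)=h^{-1}\log(\|x\|/\sqrt d)$. The chi-square Chernoff bound has exponent $\frac d2(e^{2a}-1-2a)\ge da^2(1-|a|)$ at radius $e^a\sqrt d$. Thus
$$\gamma_d(|r|\ge z)\le2\exp\big(-dh^2z^2(1-hz)\big),\qquad z>0.\tag{8}$$
For a fixed $\psi\in C_c^\infty(\mathbb R)$, the function $\psi\circ r$ is supported where $\|x\|\asymp\sqrt d$. The chain rule gives
$$\|\nabla^k(\psi\circ r)\|_{\rm op}\le C_k(h\sqrt d)^{-k}.\tag{9}$$

The next lemma shows that an error placed far enough from the typical shell is permitted by the accuracy requirement.

**Lemma 3.** *Fix $\rho_0>0$ and let $T_0\le T\le(1-\kappa)\rho_0T_\varepsilon$. Suppose that $\|w\|\le Ch\sqrt d$, that $\|Jw\|_{\rm op}\le C$, and that $w=0$ wherever $|r|<(1-\kappa/2)\rho_0\bar\omega$. Then $s_\theta$ is $\varepsilon$-accurate.*

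*Proof.* Let $\Gamma=\rho_0^2\bar\omega^2dh^2$, so that $(1-\kappa)^2\Gamma\ge\log(1/\varepsilon)$. By (8),
$$\varepsilon_{\rm score}^2+\varepsilon_{\rm Jac}\le C(1+\Gamma)e^{-(1-\kappa/2)^2(1-Ch)\Gamma}\le e^{-(1-\kappa)^2\Gamma}\le\varepsilon.$$
The middle inequality holds because $h$ is small and $\Gamma$ is large. ∎

### B. Higher-order schemes

When a nonzero offset carries weight, a radial error suffices.

**Theorem 1.** *Consider a splitting sampler with $\rho_*>0$ on the data law $\gamma_d$. Let $\varepsilon\le1/d$ and $T_0\le T\le(1-\kappa)\rho_*T_\varepsilon$. There is a $\delta$-smooth, $\varepsilon$-accurate learned score for which*
$$\mathrm{TV}(\tilde q,\gamma_d)\ge1-4\varepsilon^c.$$

*Proof.* Choose $o_*$ with $|o_*|=\rho_*$ and $\mu_*:=\mu(\{o_*\})\ne0$. Choose $0<\sigma\le\kappa\rho_*\bar\omega/4$ such that $\bar\omega|o_{ij}-o_*|\ge4\sigma$ whenever $o_{ij}\neq o_*$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to one within distance $\sigma$ of $\bar\omega o_*$ and to zero beyond distance $2\sigma$. Let $\zeta\in C_c^\infty((0,1))$ be nonzero, with values in $[0,1]$, and supported where $\rho|\omega-\bar\omega|\le\sigma/4$. Define
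$$w(x,t)=\delta h\,\zeta(t)\,\psi(r(x))\,x.$$
This radial field is a gradient. By (9) and $h\sqrt d\ge1$, its spatial derivatives of order $k\ge1$ are bounded by $C_k\delta$. So the learned score is $\delta$-smooth, and it is $\varepsilon$-accurate by Lemma 3.

Lemma 1(b) applies with $\eta_{ij}=\delta\zeta(\tau_{ij})\psi(r(y_{ij}))$. Suppose that $|r(\tilde x_n)|\le\sigma/2$. At each stage with $\zeta(\tau_{ij})\ne0$, we obtain
$$|r(y_{ij})-\bar\omega o_{ij}|\le\sigma/2+\sigma/4+O(h)\le\sigma.$$
Hence $\eta_{ij}=\delta\zeta(\tau_{ij})\mathbf 1_{\{o_{ij}=o_*\}}$, and
$$r(\tilde x_{n-1})=r(\tilde x_n)+\delta h\mu_*\omega(t_n)\zeta(t_n)+O(h^2).\tag{10}$$

Put $r_*=\delta\mu_*\int_0^1\omega\zeta\ne0$, and take $\delta$ so small that $|r_*|\le\sigma/4$. Suppose $|r(\tilde x_T)|\le|r_*|/4$. Induction using (10) gives $|r(\tilde x_n)|\le\frac54|r_*|+O(h)\le\sigma/2$ for every $n$. It follows that $r(\tilde x_0)=r(\tilde x_T)+r_*+O(h)$, so $|r(\tilde x_0)|\ge|r_*|/2$. Therefore
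$$\mathrm{TV}(\tilde q,\gamma_d)\ge1-2\gamma_d(|r|\ge|r_*|/4)\ge1-4e^{-cdh^2},$$
and (7) completes the proof. ∎

### C. The second-order scheme

For the Strang–midpoint sampler, the drift in (10) vanishes. We instead perturb the Jacobian determinant of the sampler, using the random wave
$$G(z)=2^{-D/2}\sum_{a\in\{\pm1\}^D}\big(g_a\cos(a\cdot z)+g_a'\sin(a\cdot z)\big),\qquad z\in\mathbb R^D.$$
The coefficients $g_a,g'_a$ are independent standard Gaussians. Direct calculation gives
$$\Delta G=-DG,\qquad \mathbb E\,G(z)G(z')=\prod_{i=1}^D\cos(z_i-z_i'),\qquad \mathbb E(u\cdot\nabla G(z))^2=\|u\|^2.\tag{11}$$

**Lemma 4.** *There are absolute constants $C_k$ such that, for $D\ge2$, with probability at least $0.99$,*
$$\sup_z\|\nabla^kG(z)\|_{\rm op}\le C_k\sqrt{D\log D}\qquad\text{for all }k\ge0.$$

*Proof.* Call the supremum $M_k$. For fixed $z$ and unit vectors $u_1,\dots,u_k$, the variable $\nabla^kG(z)[u_1,\dots,u_k]$ is a centred Gaussian. Its variance is the average of $\prod_i(a\cdot u_i)^2$ over $a$. By the Hölder and Khintchine inequalities, this is bounded in terms of $k$ alone.

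Differentiating in $z_i$ is the same as translating $z_i$ by $\pi/2$. So each first partial derivative of this function of $z$ is also bounded by $M_k$. Take a $1/(4D)$-net of the torus $(\mathbb R/2\pi\mathbb Z)^D$ in the maximum norm. For $k\ge1$, take also a $1/(4k)$-net of the unit sphere for each $u_i$. The product net can be chosen with at most $(14D)^D(1+8k)^{kD}$ points, and the maximum over it is at least $M_k/2$.

The Gaussian maximal inequality now gives $\mathbb EM_k\le C_k'\sqrt{D\log D}$. Apply Markov's inequality with $C_k=200\cdot2^kC_k'$ and sum over $k$. ∎

The next lemma shows that the wave has a detectable effect on one block of $T^2$ coordinates.

**Lemma 5.** *Let $D=T^2$. Let $\lambda_n,m_n,v_n$, for $1\le n\le T$, be numbers with*
$$\lambda_n=1+O(h^3),\qquad m_n=1+O(h),\qquad 0\le v_n\le Ch^2,\qquad\sum_nv_n\ge ch.$$
*There is a smooth $\phi:\mathbb R^D\to\mathbb R$, with $\|\nabla^k\phi\|_{\rm op}\le C_k\delta$ for all $k\ge0$, such that the map $F:z_T\mapsto z_0$ defined by*
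$$z_{n-1}=\lambda_nz_n-v_n\nabla\phi(m_nz_n)$$
*satisfies $\mathrm{TV}(F_\#\gamma_D,\gamma_D)\ge c/\sqrt{\log T}$.*

*Proof.* Let $\eta=\delta/\sqrt{\log D}$ and $\phi=\eta hG$. On the event $\mathcal G$ of Lemma 4, the derivative bounds hold and $F$ is a diffeomorphism. The logarithm of $\mathrm dF_\#\gamma_D/\mathrm d\gamma_D$ at $F(z)$ is then
$$\ell(z)=\tfrac12\|F(z)\|^2-\tfrac12\|z\|^2-\log\det JF(z).$$

We first remove the factors $\lambda_n$. Put $\Lambda_n=\prod_{j>n}\lambda_j=1+O(h^2)$ and $z_n=\Lambda_ny_n$. Then $y_T=z$ and
$$y_{n-1}=y_n-\hat v_n\nabla\phi(\hat m_ny_n),\qquad \hat v_n=v_n/\Lambda_{n-1},\quad\hat m_n=m_n\Lambda_n.$$
The new coefficients satisfy the same hypotheses as $v_n$ and $m_n$.

Fix $z$ with $\|z\|\le2T$ and $\|z\|_\infty\le\sqrt T$. Such points have $\gamma_D$-measure at least $0.9$ for large $T$. Define the random variables
$$S_1=\sum_n\hat v_n\|\nabla\phi(\hat m_nz)\|,\qquad S_2=\sum_n\hat v_n|z\cdot\nabla\phi(\hat m_nz)|,\qquad W=-D\sum_n\hat v_n\hat m_n\phi(\hat m_nz).$$
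By (11), $\mathbb E(S_1+S_2)\le C\eta h$.

On $\mathcal G$ we have $S_1\le Ch$ and $\|y_n-z\|\le Ch$. Since $\nabla^2\phi$ is bounded, it follows that
$$y_n-z=-\sum_{j>n}\hat v_j\nabla\phi(\hat m_jz)+O(h^2).$$
Consequently,
$$\|y_n-z\|\le S_1+Ch^2,\qquad \big|\|y_0\|^2-\|z\|^2\big|\le2S_2+Ch.\tag{12}$$
By (3) and $\Delta\phi=-D\phi$,
$$-\log\det Jy_0=-D\sum_n\hat v_n\hat m_n\phi(\hat m_ny_n)+O(TDh^4),$$
where $TDh^4=h$. Taylor's formula and (12) give
$$|\phi(\hat m_ny_n)-\phi(\hat m_nz)|\le C\|\nabla\phi(\hat m_nz)\|(S_1+h^2)+Ch^2.$$
Combining these estimates, we obtain on $\mathcal G$
$$\ell(z)=\ell_0(z)+W+O(DS_1^2+S_2+h),\tag{13}$$
where $\ell_0(z)=\frac12(\Lambda_0^2-1)\|z\|^2-D\log\Lambda_0$ is not random. By Markov's inequality, with probability at least $0.98$ the event $\mathcal G$ holds and the remainder in (13) is $O(\eta^2+h)$.

The variable $W$ is a centred Gaussian with variance
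$$\eta^2T^2\sum_{n,j}\hat v_n\hat m_n\hat v_j\hat m_j\prod_i\cos\big((\hat m_n-\hat m_j)z_i\big).$$
Each argument of the cosine is $O(\sqrt h)$, and $\cos x\ge e^{-x^2}$ for $|x|\le1$. So every product is at least $e^{-Ch^2\|z\|^2}\ge c$, and $\operatorname{Var}W\ge c\eta^2$. The density of $W$ is therefore at most $C/\eta$. Hence $|\ell_0(z)+W|\ge2c'\eta$ with probability at least $0.98$, for some constant $c'>0$.

Since $\eta^2+h=o(\eta)$ as $T\to\infty$, the event $\mathcal G\cap\{|\ell(z)|\ge c'\eta\}$ has probability at least $0.9$. By Fubini's theorem, some realisation in $\mathcal G$ satisfies $\gamma_D(|\ell|\ge c'\eta)\ge1/2$. For this realisation,
$$\mathrm{TV}(F_\#\gamma_D,\gamma_D)=\tfrac12\,\mathbb E_{\gamma_D}|1-e^{-\ell}|\ge c\eta.\qquad∎$$

We now place one copy of $\phi$ on each block and cut off the sum near the typical shell. There are about $dh^2$ blocks, which is exactly the number that (9) allows.

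**Theorem 2.** *Consider the Strang–midpoint sampler on the data law $\gamma_d$. Let $\varepsilon=d^{-M}$ with $M\ge1$, and let $T_0\le T\le(1-\kappa)T_\varepsilon/2$. There is a $\delta$-smooth, $\varepsilon$-accurate learned score for which*
$$\mathrm{TV}(\tilde q,\gamma_d)\ge1-4e^{-cM}.$$

*Proof.* Put $R=\bar\omega/2$. Let $\psi$ be smooth, supported in $[(1-\kappa/2)R,3R]$, and equal to one on $[(1-\kappa/4)R,2R]$. Let $\zeta\in C_c^\infty((0,1))$ be nonzero, with values in $[0,1]$, and supported where $\omega\ge(1-\kappa/16)\bar\omega$. Apply Lemma 5 with $\lambda_n$ from Lemma 1(a) and
$$m_n=m(t_{n-1/2},t_n),\qquad v_n=\tfrac{h^2}{2}\,m(t_{n-1},t_{n-1/2})\,\omega(t_{n-1/2})\,\omega(t_n)\,\zeta(t_n).$$
Take $N=\lfloor dh^2\rfloor\ge1$ disjoint blocks $x^{(1)},\dots,x^{(N)}$ of $T^2$ coordinates each, and define
$$\Phi(x)=\sum_{i=1}^N\phi(x^{(i)}),\qquad U=(\psi\circ r)\,\Phi,\qquad w=\zeta\,\nabla U.$$

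*Smoothness and accuracy.* Since the blocks are disjoint,
$$|\Phi|\le C_0\delta N,\qquad\|\nabla\Phi\|\le C_1\delta\sqrt N,\qquad\|\nabla^k\Phi\|_{\rm op}\le C_k\delta\quad(k\ge2).$$
By (9), each derivative of $\psi\circ r$ contributes a factor $O(N^{-1/2})$. The product rule gives $\|\nabla U\|\le Ch\sqrt d$ and, after enlarging $C_k$,
$$\|\nabla^kU\|_{\rm op}\le C_k\delta\big(N^{1-k/2}+1\big)\le2C_k\delta\qquad(k\ge2).$$
So the learned score is $\delta$-smooth. It is $\varepsilon$-accurate by Lemma 3 with $\rho_0=1/2$.

*The trajectory.* Suppose that $|r(\tilde x_n)|\le\kappa R/8$. We have $r(\tilde x_n^*)=r(\tilde x_n)+\omega(t_n)/2+O(h)$. If $\zeta(t_n)\ne0$, this lies strictly between $(1-\kappa/4)R$ and $2R$. In all cases, therefore,
$$w(\tilde x_n^*,t_n)=\zeta(t_n)\nabla\Phi(\tilde x_n^*).$$
The second stage is
$$p=\big(1-\tfrac h2\omega(t_n)\big)m_n\tilde x_n+\tfrac h2\omega(t_n)w(\tilde x_n^*,t_n)=\tilde x_n+O(h^2\sqrt d).$$
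So $r(p)=r(\tilde x_n)+O(h)$ and $w(p,t_{n-1/2})=0$. Substitution in (5) gives
$$\tilde x_{n-1}=\lambda_n\tilde x_n-v_n\nabla\Phi(m_n\tilde x_n).\tag{14}$$
This step has length $O(h^3\sqrt d)$ and changes $r$ by $O(h^2)$. By induction, (14) holds at every step when $|r(\tilde x_T)|\le\kappa R/16$. By (8), with probability at least $1-2e^{-cdh^2}$ we thus have $\tilde x_0^{(i)}=F(\tilde x_T^{(i)})$ for all $i$.

*The test.* By Lemma 5, some set in $\mathbb R^{T^2}$ has probabilities under $F_\#\gamma_{T^2}$ and $\gamma_{T^2}$ that differ by at least $c/\sqrt{\log T}$. Count the blocks lying in this set. The variables $F(\tilde x_T^{(i)})$ are independent, as are the blocks under $\gamma_d$. Hoeffding's inequality gives
$$\mathrm{TV}(\tilde q,\gamma_d)\ge1-2e^{-cN/\log T}-2e^{-cdh^2}.$$
Finally, $N\ge cM\log d$ by (7), and $T^2\le d$. ∎

**Corollary 1.** *Consider the Strang–midpoint sampler or a splitting sampler with $\rho_*>0$. Fix $a,b,k>0$, and suppose that*
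$$\mathrm{TV}(\tilde q,\gamma_d)\le C\log^a(dT)\,\frac{d^{\,b}}{T^k}+C(dT)^a(\varepsilon_{\rm score}+\varepsilon_{\rm Jac})^{1/a}$$
*for all large $d,T$ and all $\delta$-smooth learned scores. Then $b\ge k/2$.*

*Proof.* Otherwise choose $b/k<\vartheta<1/2$, and take $T=\lceil d^\vartheta\rceil$ and $M=\log d$. For the examples of Theorems 1 and 2, the left side tends to one and the right side tends to zero. ∎

For $k=2$, this is the optimality of the power of $d$ in the first term of (1). It persists even if the score and Jacobian terms are weakened by arbitrary polynomial factors.

## V. Total Variation Error Above the Threshold

We now show that the lower bounds are attained, and that the modified sampler escapes them.

### A. Assumptions

Write $\langle x\rangle=\sqrt d+\|x\|$ and $[u](x)=\|u(x)\|+\|Ju(x)\|_F$. A dot denotes the derivative along (2), that is, $\dot u=\partial_tu-\omega\,(Ju)(x+s)$.

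**Assumption 2.** The exact score is smooth on $\mathbb R^d\times[0,1]$, and the following hold for all $x,y,t$.

1. $\|s(0,t)\|\le L\sqrt d$, $\|Js(x,t)\|_{\rm op}\le L$, and $\|Js(x,t)-Js(y,t)\|_F\le L\|x-y\|$.
2. $\mathbb E_{X\sim q_t}\exp(\|X\|^2/L)\le e^d$.
3. $[\dot s(\cdot,t)](x)\le L\langle x\rangle$ and $\mathbb E_{q_t}\big([\ddot s(\cdot,t)]^2\big)\le L^2d$.

This holds with $L$ independent of $d$ for Gaussian data with mean of norm $O(\sqrt d)$ and covariance spectrum in a fixed compact subset of $(0,\infty)$. Indeed, $s,\dot s,\ddot s$ are then affine, with bounded matrices and constant terms of norm $O(\sqrt d)$.

It also holds when the coordinates are independent copies of a fixed bounded variable plus independent Gaussian noise of fixed positive variance. In that case the $i$th components of $\dot s$ and $\ddot s$, together with their first derivatives, are $O(1+|x_i|)$ and $O(1+x_i^2)$ respectively.

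We impose Assumptions 1 and 2 throughout this section.

### B. Perturbation and stability

**Lemma 6.** *Let $X\sim q=q_t$, and let $u$ be a $C^1$ vector field with $\|Ju\|_{\rm op}\le1/2$. Put $\nu=(\mathrm{id}+u)_\#q$ and $\ell_u(x)=\log(\nu/q)(x+u(x))$. Then:*

*(a) $\mathrm{TV}(\nu,q)\le C\,\mathbb E\min\{1,\langle X\rangle\|u(X)\|+\|Ju(X)\|_*\}$.*

*(b) $\mathrm{TV}(\nu,q)\le C\,\|[u]\|_{L^2(q)}$.*

*(c) If $k\ge1$, $k\|Ju\|_{\rm op}\le1/2$ everywhere, and $a>0$, then*
$$\mathbb P(\ell_u(X)>a)\le e^{-ka/2}+\mathbb P\big([u](X)^2>ca/k\big).$$

*Proof.* The change of variables formula, Taylor's formula and (3) give
$$\ell_u=\log q(x)-\log q(x+u)-\log\det(I+Ju)=-s\cdot u-\nabla\cdot u+O([u]^2).\tag{15}$$

For (a), let $Z=\langle x\rangle\|u\|+\|Ju\|_*$. Then $|\ell_u|\le C(Z+Z^2)$, while $\mathrm{TV}(\nu,q)=\mathbb E(1-e^{-\ell_u})_+\le\mathbb E\min\{1,|\ell_u|\}$.

For (b), integration by parts gives $\mathbb E(s\cdot u+\nabla\cdot u)=0$. So $\mathrm{KL}(\nu\|q)=\mathbb E\ell_u\le C\|[u]\|_{L^2(q)}^2$, and Pinsker's inequality applies.

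For (c), the linear terms in (15) cancel in $k\ell_u+\ell_{-ku}$, which is therefore at most $Ck^2[u]^2$. If $\ell_u>a$ and $[u]^2\le ca/k$, then $-\ell_{-ku}>ka/2$. Since $\mathbb Ee^{-\ell_{-ku}}=1$, Markov's inequality gives the claim. ∎

Consider step $n$ of a splitting sampler or of the modified sampler. Number its stages consecutively, and regard the output as a final stage. With the exact score, the stages are functions of the input $x$ of the form
$$y_j=\alpha'_jx+h\sum_{l<j}\alpha'_{jl}\,s(y_l,\tau_l),\qquad\alpha'_j=1+O(h),\quad\alpha'_{jl}=O(1).\tag{16}$$
Let $X\sim q_{t_n}$, and let $\nu_j$ be the law of $y_j(X)$. Let $\mathcal E_n$ be the TV distance between the law of the output and $q_{t_{n-1}}$. Finally, put
$$\pi_n(a)=\sum_j\nu_j\big(\{y:\nu_j(y)>e^aq_{\tau_j}(y)\}\big),$$
where the sum is over the stages at which the score is evaluated. Neither $\mathcal E_n$ nor $\pi_n(a)$ depends on the learned score.

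**Lemma 7.** *For every $a\ge0$,*
$$\mathrm{TV}(\tilde q,q_0)\le\sum_n\mathcal E_n+C\sum_n\pi_n(a)+C\big(e^{a/2}\sqrt d\,\varepsilon_{\rm score}+e^ad\,\varepsilon_{\rm Jac}\big).$$

*Proof.* Let $\tilde y_j$ be the stages computed with $s_\theta$ from the same input, and let $\tilde\nu_j$ be their laws. Induction in (16) shows that both families of maps move $x$ by $O(h\langle x\rangle)$ and have Jacobians $I+O(h)$ in operator norm. It also shows that $Jy_j$ is $C$-Lipschitz in Frobenius norm. Define
$$Z_j=\langle x\rangle\|\tilde y_j-y_j\|+\|J\tilde y_j-Jy_j\|_*,\qquad f_l(y)=\langle y\rangle\|w(y,\tau_l)\|+d\,\|Jw(y,\tau_l)\|_{\rm op}.$$

The difference $s_\theta(\tilde y_l)-s(y_l)$ equals $w(\tilde y_l)+s(\tilde y_l)-s(y_l)$, and its Jacobian is
$$Jw(\tilde y_l)J\tilde y_l+\big(Js(\tilde y_l)-Js(y_l)\big)J\tilde y_l+Js(y_l)(J\tilde y_l-Jy_l).$$
Using $\|A\|_*\le\sqrt d\|A\|_F\le d\|A\|_{\rm op}$, we get $Z_j\le Ch\sum_{l<j}(f_l(\tilde y_l)+Z_l)$. Hence
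$$Z_j\le Ch\sum_{l<j}f_l(\tilde y_l).$$

Write $y_j^{-1}\circ\tilde y_j=\mathrm{id}+u$. Then $\|u\|\le2\|\tilde y_j-y_j\|$ and
$$Ju=Jy_j(x+u)^{-1}\big(J\tilde y_j(x)-Jy_j(x+u)\big).$$
So $\|Ju\|_{\rm op}\le Ch$ and $\langle x\rangle\|u\|+\|Ju\|_*\le CZ_j$. Since TV distance is invariant under diffeomorphisms, Lemma 6(a) gives
$$\mathrm{TV}(\tilde\nu_j,\nu_j)\le C\sum_{l<j}\mathbb E_{\tilde\nu_l}\min\{1,hf_l\}\le C\sum_{l<j}\Big(\mathrm{TV}(\tilde\nu_l,\nu_l)+\mathbb E_{\nu_l}\min\{1,hf_l\}\Big).\tag{17}$$

Split the last expectation according to whether $\nu_l\le e^aq_{\tau_l}$. By Cauchy–Schwarz and $\mathbb E_{\nu_l}\langle y\rangle^2\le Cd$, it is at most
$$\pi_n(a)+Ch\big(e^{a/2}\sqrt d\,\varepsilon_{\rm score}+e^ad\,\varepsilon_{\rm Jac}\big).$$
Induction in (17) bounds the distance between the two output laws by a constant times this quantity. We sum over $n$, using the triangle inequality and the fact that a common map cannot increase TV distance. ∎

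### C. Local truncation error

**Lemma 8.** *Run one step of the Strang–midpoint sampler or the modified sampler with the exact score. Let $x(t)$ solve (2) with $x(t_n)=x$. Then, as functions of $x$,*
$$[p-x(t_{n-1/2})]\le Ch^2\langle x\rangle.$$
*Moreover, $\mathcal E_n\le C\sqrt d\,h^3$.*

*Proof.* On $[t_{n-1},t_n]$ we have $\|Jx(t)-I\|_{\rm op}\le Ch$ and $\langle x(t)\rangle\asymp\langle x\rangle$. Put $\bar s(t)=s(x(t),t)$. Since the flow carries $q_{t_n}$ to $q_t$, Assumption 2 gives
$$[\bar s]+[\bar s']\le C\langle x\rangle,\qquad\|[\bar s'']\|_{L^2(q_{t_n})}\le C\sqrt d.$$
Variation of constants gives
$$x(t)=m(t,t_n)x+\int_t^{t_n}m(t,\tau)\omega(\tau)\bar s(\tau)\,\mathrm d\tau.\tag{18}$$

For $t=t_{n-1/2}$, the integrand differs from $\omega(t_n)\bar s(t_n)$ by $O(h\langle x\rangle)$ in $[\cdot]$. This proves the first claim for (6). It follows for (5) as well, because Assumption 2 gives $[s(\tilde x_n^*,t_n)-s(x,t_n)]\le Ch\langle x\rangle$.

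By the first claim and the Lipschitz bounds on $s$ and $Js$,
$$[s(p,t_{n-1/2})-\bar s(t_{n-1/2})]\le Ch^2\langle x\rangle.$$
For $t=t_{n-1}$, the midpoint rule in (18) has error at most $Ch^2\int_{t_{n-1}}^{t_n}([\bar s]+[\bar s']+[\bar s''])$ in $[\cdot]$. Hence
$$\|[\tilde x_{n-1}-x(t_{n-1})]\|_{L^2(q_{t_n})}\le C\sqrt d\,h^3.$$
Compose the step with the inverse of the exact flow, and apply Lemma 6(b) at time $t_{n-1}$. ∎

### D. Main TV error bounds

We first match the constants in Theorems 1 and 2.

**Theorem 3.** *Consider any splitting sampler on the data law $\gamma_d$. Fix $\kappa\in(0,1)$, and let $T\ge\max\{T_0,(1+\kappa)\rho T_\varepsilon\}$. For every $\varepsilon$-accurate learned score satisfying Assumption 1,*
$$\mathrm{TV}(\tilde q,\gamma_d)\le C\big(\sqrt d/T^K+d\,\varepsilon^c\big).$$

*Proof.* Lemmas 1(a) and 6(b) give $\sum_n\mathcal E_n\le C\sqrt d\,h^K$. By Lemma 1(b), each exact-score stage is $e^zX$ with $|z|\le\rho\bar\omega h(1+Ch)$. Thus
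$$dz^2\le(1+Ch)(1+\kappa)^{-2}\log(1/\varepsilon).$$
The log density ratio at this stage is $\ell=\frac12(e^{2z}-1)\|X\|^2-dz$. For $0<k\le1$,
$$\log\mathbb Ee^{k\ell}=-kdz-\tfrac d2\log\big(1-k(e^{2z}-1)\big)=k(1+k)\,dz^2\,(1+O(h)).\tag{19}$$

Take $k=\kappa/2$ and $a=\log(1/\varepsilon)/(1+k)$. We may assume $a\ge1$, since otherwise the claim is trivial. Markov's inequality gives
$$\mathbb P(\ell>a)\le\exp\Big(-ka\Big[1-(1+Ch)\frac{(1+k)^2}{(1+\kappa)^2}\Big]\Big)\le\varepsilon^c.$$
So $\sum_n\pi_n(a)\le Cd\varepsilon^c$ when $T\le d$.

When $T>d$, formula (19) with exponent one and the identity $\mathbb Ee^{-\ell}=1$ give $\mathbb E(e^\ell+e^{-\ell}-2)\le Cdh^2$. Hence $\mathbb P(\ell>a)\le Cdh^2e^{-a}$, and the same bound on the sum follows.

Since $e^a\varepsilon=\varepsilon^{k/(1+k)}$, Lemma 7 completes the proof. ∎

**Corollary 2 (Sharp threshold).** *Consider the Strang–midpoint sampler, or a splitting sampler with $\rho_*=\rho$, on the data law $\gamma_d$. Let $d\to\infty$ with $\log d\ll\log(1/\varepsilon)\ll d^{1-1/K}$. Let $\mathcal R(T)$ be the supremum of $\mathrm{TV}(\tilde q,\gamma_d)$ over $\varepsilon$-accurate learned scores satisfying Assumption 1. For every fixed $\kappa\in(0,1)$,*
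$$\mathcal R(T)\to\begin{cases}1,&T_0\le T\le(1-\kappa)\rho T_\varepsilon,\\ 0,&T\ge(1+\kappa)\rho T_\varepsilon.\end{cases}$$

*Proof.* The hypotheses give $M\to\infty$, $d\varepsilon^c\to0$ and $\sqrt d/T_\varepsilon^K\to0$. Apply Theorems 1–3. ∎

We next compare the two second-order samplers on general regular data.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Put $\Theta=T^2$ for the Strang–midpoint sampler and $\Theta=T^4$ for the modified sampler. There is a constant $C'$ such that, if $a\ge1$, $T\ge T_0$ and $\Theta\ge C'd(a+\log T)/a^2$, then*
$$\mathrm{TV}(\tilde q,q_0)\le C\big(\sqrt d/T^2+e^{a/2}\sqrt d\,\varepsilon_{\rm score}+e^ad\,\varepsilon_{\rm Jac}\big).$$

*Proof.* We claim that each exact-score stage at time $\tau$ has law $(\mathrm{id}+u)_\#q_\tau$, where $\|Ju\|_{\rm op}\le Ch$ and $[u]^2\le C\langle x\rangle^2/\Theta$. For the second stage, this follows from Lemma 8 after composing with the inverse flow. For the first stage, $u=(m(t_{n-1/2},t_n)-1)x$ in (5), and $u=0$ in (6).

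Apply Lemma 6(c) with $k=1+6a^{-1}\log T$, which is allowed because $k\le7\log T$. We obtain
$$\pi_n(a)\le2T^{-3}+2\sup_tq_t\big(\langle x\rangle^2>c\,\Theta a/k\big).$$
Our hypothesis gives $\Theta a/k\ge C'd/6$. We also have $\Theta a/k\ge T^2/(7\log T)$. For large $C'$ and $T_0$, the event above therefore implies $\|x\|^2>L(d+3\log T)$. By Assumption 2, it has probability at most $T^{-3}$. Lemmas 7 and 8 finish the proof. ∎

**Corollary 3.** *Let Assumptions 1 and 2 hold, and let $T\ge T_0$. The Strang–midpoint sampler satisfies*
$$\mathrm{TV}(\tilde q,q_0)\le C\Big(\frac{d\log T}{T^2}+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jac}\Big),\tag{20}$$
*and the modified sampler satisfies*
$$\mathrm{TV}(\tilde q,q_0)\le C\Big(\frac{\sqrt{d\log T}}{T^2}+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jac}\Big).\tag{21}$$

*Proof.* Take $a=1$ in Theorem 4. If its condition on $\Theta$ fails, the first term of the claimed bound exceeds a positive constant, and the bound is trivial. ∎

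Bound (20) recovers (1), up to a factor $\sqrt{\log T}$, without any hypothesis on the numerical density. Corollary 1 shows that the power of $d$ in its first term is optimal within the same class of data and learned scores. In particular, (21) is false for the Strang–midpoint sampler.

## VI. Examples

### A. Thresholds of standard schemes

Corollary 2 applies to every scheme in the table. The last column gives the number of score evaluations at the threshold.

| Splitting | Inner solver | Order | $\rho$ | Evaluations per step | Total evaluations |
|---|---|---|---|---|---|
| Strang | midpoint | 2 | $1/2$ | 2 | $T_\varepsilon$ |
| Strang | Heun | 2 | $1/2$ | 2 | $T_\varepsilon$ |
| Ruth [17] | Kutta's third-order method | 3 | $25/24$ | 9 | $\approx9.4\,T_\varepsilon$ |
| Yoshida [18] | classical RK4 | 4 | $\approx0.851$ | 12 | $\approx10.2\,T_\varepsilon$ |
| Suzuki [19] | classical RK4 | 4 | $\approx0.329$ | 20 | $\approx6.6\,T_\varepsilon$ |

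We verify that $\rho_*=\rho$ in the last four rows. With Heun's method, $\mu$ has mass $1/2$ at each of $\pm1/2$. Ruth's coefficients are $a=(\frac7{24},\frac34,-\frac1{24},0)$ and $b=(\frac23,-\frac23,1)$. Its largest offset is $25/24$, which carries mass $-1/9$.

The last two schemes are compositions of Strang steps. Yoshida's has $b=(u,1-2u,u)$ with $u=(2-2^{1/3})^{-1}$. Suzuki's has $b=(u,u,1-4u,u,u)$ with $u=(4-4^{1/3})^{-1}$. In both, the middle coefficient $b_*$ is strictly largest in absolute value. The extreme offsets are $\pm b_*/2$, and each carries mass $b_*/6$.

### B. Discussion

For the linear schedule used in the experiments of [1], $\max\beta=20$, so the threshold of the Strang–midpoint sampler is $5\sqrt{d/\log(1/\varepsilon)}$ steps. In the common range $\log d\ll\log(1/\varepsilon)\ll\sqrt d$, each higher-order scheme in the table needs more than six times as many evaluations in the worst case. For $\varepsilon=d^{-M}$ with $M$ a large constant, all five schemes have error close to one when $T_0\le T\le c\sqrt{d/(M\log d)}$. By (21), the modified sampler reaches any fixed accuracy in $O((d\log d)^{1/4})$ steps for large $d$.

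These statements concern worst-case learned scores, and they do not assert that training produces such scores. Our lower bounds also do not cover schemes with $\rho_*=0$ other than the Strang–midpoint sampler.

## VII. Conclusion

We have determined how many uniform steps standard splitting samplers need on standard Gaussian data when the score is learned. In the range of Corollary 2, the answer is an explicit multiple of $\sqrt{d/\log(1/\varepsilon)}$. Dimension-free smoothness of the learned score does not remove this barrier, and neither does composing Strang steps to higher order. The power of $d$ in the term $d/T^2$ of [1] is therefore optimal for that sampler. For regular data, evaluating the first score at the current iterate improves the term to $\sqrt d/T^2$, up to a logarithm, at no extra cost.

## References

[1] P. Liu, Z. Liu and Y. Gu, "Operator splitting based diffusion samplers and improved convergence analysis," arXiv:2601.17375, 2026.

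[2] J. Ho, A. Jain and P. Abbeel, "Denoising diffusion probabilistic models," NeurIPS, 2020.

[3] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole, "Score-based generative modeling through stochastic differential equations," ICLR, 2021.

[4] C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li and J. Zhu, "DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps," NeurIPS, 2022.

[5] G. Li, Y. Wei, Y. Chi and Y. Chen, "A sharp convergence theory for the probability flow ODEs of diffusion models," arXiv:2408.02320, 2024.

[6] G. Li, Y. Zhou, Y. Wei and Y. Chen, "Faster diffusion models via higher-order approximation," arXiv:2506.24042, 2025.

[7] D. Z. Huang, J. Huang and Z. Lin, "Fast convergence for high-order ODE solvers in diffusion probabilistic models," arXiv:2506.13061, 2025.

[8] Y. Jiao, Y. Zhou and G. Li, "Optimal convergence analysis of DDPM for general distributions," preprint, 2025.

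[9] Z. Xun and E. Price, "Query lower bounds for diffusion sampling," arXiv:2604.10857, 2026.

[10] "Score accuracy and the query complexity of diffusion sampling," arXiv:2612.27482, 2026.

[11] "Settling the query complexity of diffusion model sampling," arXiv:2612.31494, 2026.

[12] D. Y. Cao, A. Y. Chen, K. Sridharan and Y. Wu, "On the robustness of Langevin dynamics to score function error," arXiv:2603.11319, 2026.

[13] N. Jain and Z. Yin, "Second order diffusion sampling with linear dimension dependence under minimal assumptions," arXiv:2612.41754.

[14] F. Chen, S. Chewi, J. Lu and M. S. Zhang, "Sharp dimensional analysis of midpoint methods for Langevin sampling," arXiv:2610.06308, 2026.

[15] K. Baliga, "Learning a distribution can be exponentially easier than learning its score," arXiv:2612.27425, 2026.

[16] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.

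[17] R. D. Ruth, "A canonical integration technique," *IEEE Trans. Nucl. Sci.*, vol. 30, pp. 2669–2671, 1983.

[18] H. Yoshida, "Construction of higher order symplectic integrators," *Phys. Lett. A*, vol. 150, pp. 262–268, 1990.

[19] M. Suzuki, "Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations," *Phys. Lett. A*, vol. 146, pp. 319–323, 1990.
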